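\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Gl}{\mathbf{Gl}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Criteria for the density of semisimple matrices in the structured
classes of nondegenerate bilinear and sesquilinear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
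\maketitle

\begin{abstract}
For a nonsingular matrix $B$ defining a sesquilinear, complex bilinear or real bilinear form, we determine exactly when semisimple matrices are dense among the $B$-selfadjoint, the $B$-skewadjoint and the $B$-unitary matrices. They are dense among the $B$-normal matrices of a complex bilinear form if and only if $B=\pm B^T$. For sesquilinear and real forms we characterize those $B$ for which they are dense among the normal matrices of every sum $B\oplus\cdots\oplus B$.
\end{abstract}

\section{Introduction}

A matrix $B\in\Gl_n(\FF)$ gives rise to the nondegenerate form $[x,y]_B=x^\sharp By$ on $\FF^n$. We treat sesquilinear forms ($\FF=\CC$, $\sharp=H$), complex bilinear forms ($\FF=\CC$, $\sharp=T$) and real bilinear forms ($\FF=\RR$, $\sharp=T$). No symmetry of $B$ is assumed. The adjoint $A^\star=B^{-1}A^\sharp B$ singles out four subsets of $\MM_n(\FF)$ (see \cite{MMT,Mehl}):
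\begin{compactenum}[(a)]
\item the set $\JJ(B)$ of $B$-selfadjoint matrices, $A^\star=A$;
\item the set $\LL(B)$ of $B$-skewadjoint matrices, $A^\star=-A$;
\item the set $\GG(B)$ of $B$-unitary matrices, $A^\star A=I$;
\item the set $\NN(B)$ of $B$-normal matrices, $AA^\star=A^\star A$.
\end{compactenum}

A matrix is semisimple if it is diagonalizable over $\CC$. We say that a set of matrices \emph{has property} (D) if its semisimple elements are dense in it in the norm topology. De la Cruz and Saltenberger \cite{CS} proved that all four sets have (D) for sesquilinear forms with $B=\pm B^H$. For the perplectic and symplectic sesquilinear forms they also showed that matrices with distinct eigenvalues are dense in $\NN(B)$ \cite{CS2}. Wang and Jiang \cite{WJ} obtained a related approximation theorem for commuting $B$-selfadjoint pairs with real spectra, again for Hermitian $B$.

Two questions remain. The first is whether $\NN(B)$ has (D) for symmetric and skew-symmetric \emph{bilinear} forms. The proof in \cite{CS} uses $\LL(B)=i\JJ(B)$ and the existence of nonderogatory selfadjoint matrices. The identity is false for bilinear forms, and for $B=-B^T$ there are no such matrices. Over $\CC$ this question concerns one of the commuting varieties studied by Panyushev \cite[Ex.\,3.1, Thm.\,3.4]{Pan}. He describes the irreducible components that come from semisimple pairs, but in his general setting other components can occur.

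The second question is how much symmetry of $B$ is needed. Some condition is necessary: for
\[
B=\begin{bmatrix}0&1\\2&0\end{bmatrix},\qquad Z=\begin{bmatrix}0&0\\1&0\end{bmatrix}
\]
we have $Z^\star=2Z$, and by Lemma \ref{lem:block} below no $B$-normal matrix near $Z$ is semisimple. Our answers involve the cosquare $C=(B^\sharp)^{-1}B$ and, for sesquilinear and real forms, the number
\[
\nu(B)=\min_{|z|=1}\ \#\{\text{negative eigenvalues of } zB+\bar zB^H\},
\]
where multiplicities are counted. Thus $\nu(B)=0$ means that the values $x^HBx$, $x\in\CC^n$, lie in a closed half-plane whose boundary contains $0$.

\begin{quote}
\textbf{Main result.} Let $B\in\Gl_n(\FF)$.
\begin{compactenum}[(1)]
\item Each of $\LL(B)$ and $\GG(B)$ has (D) if and only if $C$ is semisimple. For sesquilinear forms the same is true of $\JJ(B)$. For bilinear forms, $\JJ(B)$ has (D) if and only if every Jordan block of $C$ has size one or equals $J_2(-1)$.
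\item For complex bilinear forms, $\NN(B)$ has (D) if and only if $B=\pm B^T$.
\item For sesquilinear and real bilinear forms, $\NN(I_k\otimes B)$ has (D) for all $k\ge1$ if and only if $C$ is semisimple and $\nu(B)=0$. It suffices to test $k=3$ in the sesquilinear case and $k=6$ in the real case.
\end{compactenum}
Under the conditions in (2) or (3), the matrices with $n$ distinct eigenvalues are dense in $\NN(B)$.
\end{quote}

If $B=\pm B^H$, then $C=\pm I$ and $\nu(B)=0$, so the theorem of \cite{CS} is a special case. Real symmetric and real skew-symmetric forms are covered for the same reason. Part (3) does not classify individual forms. For a single sesquilinear form we show that (D) for $\NN(B)$ forces $B$ to be congruent to a unitary matrix with $\nu(B)\le3$; unitary $B$ with $1\le\nu(B)\le3$ are not classified here. For semisimple $C$, the density statements in (1) can also be derived from classical facts on reductive groups and symmetric pairs (cf.\ \cite{KR}). Most of our work concerns the normal matrices.

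Section \ref{s:prelim} collects the tools, including an approximation theorem for commuting pairs in semisimple real algebras with involution. Part (1) is proved in Sections \ref{ss:lie} and \ref{ss:group}. Section \ref{ss:normal} proves that the conditions in (2) and (3) are sufficient, and Sections \ref{ss:bil} to \ref{ss:real} prove that they are necessary. Section \ref{s:concl} concludes.

\section{Preliminaries and basic results}\label{s:prelim}

We write $J_k(\lambda)$ for the upper triangular Jordan block of size $k$. A matrix $A\in\MM_n(\CC)$ is nonderogatory if $I,A,\dots,A^{n-1}$ are linearly independent. This is an open condition, and it implies that every matrix commuting with $A$ is a polynomial in $A$. A semisimple nonderogatory matrix has $n$ distinct eigenvalues.

The map $\star$ is $\RR$-linear, reverses products, and satisfies
\begin{equation}\label{eq:cosq}
A^{\star\star}=C^{-1}AC,\qquad C^\star=C^{-1}.
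\end{equation}
Hence it restricts to an involution of the algebra
\[
\cZ(B)=\{A\in\MM_n(\FF): AC=CA\}.
\]
This algebra contains $\JJ(B)$, $\LL(B)$ and $\GG(B)$, but in general not $\NN(B)$.

Multiplying $B$ by a nonzero scalar does not change $\star$. A congruence $B\mapsto T^\sharp BT$ transforms $C$ and the four classes by $A\mapsto T^{-1}AT$. It therefore preserves (D), and for sesquilinear and real forms it preserves $\nu$. We call $B$ indecomposable if it is not congruent to a nontrivial direct sum. Equivalently, $0$ and $I$ are the only idempotents in $\JJ(B)$. Put
\[
H_{2k}(\mu)=\begin{bmatrix}0&I_k\\J_k(\mu)&0\end{bmatrix},
\quad\text{with cosquare}\quad J_k(\mu)\oplus (J_k(\mu)^\sharp)^{-1}.
\]

\begin{theorem}[{Horn and Sergeichuk \cite{HS}; see \cite[Thm.\,3.2]{HS2}}]\label{thm:HS}
Every $B\in\Gl_n(\CC)$ is congruent to a direct sum of indecomposable blocks of the following types.
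\begin{compactenum}[(a)]
\item For $\sharp=T$: blocks $\Gamma_k$ with cosquare similar to $J_k((-1)^{k+1})$, where $\Gamma_1=[1]$, and blocks $H_{2k}(\mu)$ with $\mu\ne0$, $\mu\neq(-1)^{k+1}$.
\item For $\sharp=H$: blocks $\alpha\Delta_k$, $|\alpha|=1$, with cosquare similar to $J_k(\alpha^2)$, where $\Delta_1=[1]$, and blocks $H_{2k}(\mu)$ with $0<|\mu|<1$.
\end{compactenum}
\end{theorem}

The first lemma lets us look for obstructions in a direct summand. Its proof uses the standard transformation between nearby projections \cite[Sec.\,I.4.6]{Kato}.

\begin{lemma}\label{lem:summand}
Let $\mathcal S$ stand for $\JJ$ or $\NN$, let $B=B_1\oplus B_2$, and let $A_1\in\mathcal S(B_1)$ and $A_2\in\mathcal S(B_2)$ have disjoint spectra. If $A_1\oplus A_2$ is a limit of semisimple elements of $\mathcal S(B)$, then $A_1$ is a limit of semisimple elements of $\mathcal S(B_1)$. In particular, \textup{(D)} passes from $\mathcal S(B)$ to $\mathcal S(B_1)$.
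\end{lemma}

\begin{proof}
Let $A\in\mathcal S(B)$ be semisimple and tend to $A_1\oplus A_2$. The spectral projection $F$ of $A$ for the eigenvalues near those of $A_1$ tends to $E=I\oplus0=E^\star$. The idempotents $F$ and $F^\star$ are polynomials in $A$ and $A^\star$, respectively. So they commute, and $(F-F^\star)^3=F-F^\star$. As $F-F^\star\to0$, eventually $F=F^\star$.

Put $T=FE+(I-F)(I-E)$. Then $TE=FT$, and $T^\star T=I-(E-F)^2$ is selfadjoint and commutes with $E$. Define $U=T(T^\star T)^{-1/2}$ by the binomial series. Then $U\in\GG(B)$, $UE=FU$ and $U\to I$. Thus $U^{-1}AU\in\mathcal S(B)$ is block diagonal. Its first block is semisimple, lies in $\mathcal S(B_1)$ and tends to $A_1$. For the last assertion take $A_2=\lambda I$ with $\lambda$ real and large.
\end{proof}

The second lemma is the obstruction we use for normal matrices.

\begin{lemma}\label{lem:block}
Let $Z$ be similar to $J_m(0)$, $m\ge2$, and let $c\in\CC$. Suppose that $X_k\to I+Z$ and $Y_k\to I+cZ$, where $X_k$ is semisimple, $X_kY_k=Y_kX_k$, and $Y_k$ is similar to $X_k^\sharp$. Then $|c|=1$. If $\sharp=T$, then $c^{m(m-1)}=1$.
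\end{lemma}

\begin{proof}
For large $k$ the matrix $X_k$ is nonderogatory. So its eigenvalues $\lambda_1,\dots,\lambda_m$ are distinct, and $Y_k=p_k(X_k)$ with $\deg p_k<m$. The powers $I,X_k,\dots,X_k^{m-1}$ remain independent in the limit, so $p_k(x)\to1+c(x-1)$ coefficientwise. With $\delta$ denoting the discriminant of the characteristic polynomial,
\[
\frac{\delta(Y_k)}{\delta(X_k)}=\prod_{i<j}\left(\frac{p_k(\lambda_i)-p_k(\lambda_j)}{\lambda_i-\lambda_j}\right)^2\longrightarrow c^{m(m-1)}.
\]
The left side has modulus one, and it equals one if $\sharp=T$.
\end{proof}

\subsection{Commuting pairs in algebras with involution}

Let $\cA$ be a finite-dimensional semisimple associative $\RR$-algebra. Let $\star$ be an involution of $\cA$, that is, an $\RR$-linear map with $(XY)^\star=Y^\star X^\star$ and $X^{\star\star}=X$. Put $\cA^\pm=\{X:X^\star=\pm X\}$. An element is semisimple if its minimal polynomial is squarefree. The parts of the Jordan decomposition $X=X_s+X_n$ are real polynomials in $X$, and $(X^\star)_s=(X_s)^\star$.

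The following facts are seen by passing to $\cA\otimes_\RR\CC$, which is a product of full matrix algebras.
\begin{compactenum}[(i)]
\item The centralizer of a commuting set of semisimple elements is a semisimple algebra. Central elements are semisimple, and $X_s$ is central if and only if $\ad X=[X,\cdot\,]$ is nilpotent.
\item The radical of the form $\kappa(X,Y)=\tr(\ad X\ad Y)$ is the center of $\cA$.
\item Left and right multiplication by $X$ have the same trace $\tau(X)$, and the form $\tau(XY)$ is nondegenerate.
\end{compactenum}
Both forms are invariant under $\star$, so $\cA^+$ and $\cA^-$ are orthogonal for both. We need the Jacobson--Morozov theorem in the following version.

\begin{theorem}[{\cite[Sec.\,III.11]{Jac}}]\label{thm:JM}
Let $\mathfrak l\subseteq\MM_d(\RR)$ be a Lie subalgebra that has a vector space complement invariant under $\ad\mathfrak l$. For every nonzero nilpotent matrix $K\in\mathfrak l$ there are $Q,F\in\mathfrak l$ with
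\begin{equation}\label{eq:sl2}
[Q,K]=2K,\qquad[Q,F]=-2F,\qquad[K,F]=Q.
\end{equation}
\end{theorem}

This applies to $\cA^-$, acting on $\cA$ by left multiplication. Indeed, the trace form is nondegenerate on $\cA^-$, so its orthogonal complement is an invariant complement.

The next result is a version with involution of the Motzkin--Taussky theorem \cite{MT}. The induction through centralizers follows Richardson \cite{Ric}. The nilpotent pairs left over by this induction are handled with a Casimir element.

\begin{theorem}\label{thm:pairs}
Every commuting pair $(S,K)\in\cA^+\times\cA^-$ is a limit of commuting pairs in $\cA^+\times\cA^-$ both of whose entries are semisimple.
\end{theorem}

\begin{proof}
Call a pair good if it is such a limit. Limits of good pairs are good. We use induction on $\dim\cA$. If $\cA^+$ contains a central idempotent of $\cA$ other than $0$ and $1$, then $\cA$ is a product of two smaller semisimple algebras with involution, and we are done. Assume that it does not.

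\emph{Step 1: a commuting pair is good if $\ad S$ or $\ad K$ is not nilpotent.} In this case the centralizer of $\{S_s,K_s\}$ is a proper, semisimple, $\star$-stable subalgebra containing $S$ and $K$. The induction hypothesis applies to it.

For every other pair, $S_s\in\cA^+$ and $K_s\in\cA^-$ are central. Subtracting them does not affect goodness, so we may assume that $S$ and $K$ are nilpotent.

\emph{Step 2: the case $K=0$.} We may assume $S\ne0$. Then $S$ is not central, so $\kappa(S,X)\ne0$ for some $X\in\cA^+$. For small real $t\ne0$ we get $\kappa(S+tX,S+tX)\ne0$, and $\ad(S+tX)$ is not nilpotent. By Step 1, $(S+tX,0)$ is good. Let $t\to0$.

\emph{Step 3: the case $K\ne0$.} Choose $Q,F\in\cA^-$ satisfying \eqref{eq:sl2}. The Casimir element
\[
\Omega=Q^2+2KF+2FK
\]
lies in $\cA^+$ and commutes with $K$. Under left multiplication, $\cA$ is a direct sum of irreducible $\mathfrak{sl}_2(\RR)$-modules, and $\Omega$ acts as $m^2-1$ on those of dimension $m$. So $\Omega$ is semisimple with real eigenvalues.

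Suppose that $\Omega$ is not central, and let $d=\dim\cA$. Then $(\ad(S+t\Omega))^d$ is a polynomial in $t$ with nonzero leading coefficient $(\ad\Omega)^d$. By Step 1, the commuting pair $(S+t\Omega,K)$ is good for all but finitely many real $t$. Hence $(S,K)$ is good.

Suppose that $\Omega$ is central. Its spectral idempotents are central and lie in $\cA^+$, so $\Omega$ is a scalar. Thus $\cA$ is a sum of copies of one absolutely irreducible module, say of dimension $m$. It follows that $1,K,F$ generate a subalgebra $\mathcal M\cong\MM_m(\RR)$, in which $K$ is a single Jordan block. Consequently $\cA\cong\mathcal M\otimes_\RR\cA_0$, where $\cA_0$ is the centralizer of $\mathcal M$. Both $\mathcal M$ and $\cA_0$ are $\star$-stable. The centralizer of $K$ is $\RR[K]\otimes\cA_0$, so
\[
S=\sum_{j=0}^{m-1}K^jS_j
\]
with unique $S_j\in\cA_0$. Uniqueness and $S^\star=S$ give $S_j^\star=(-1)^jS_j$. For $t>0$ put
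\[
K(t)=K+tF\in\cA^-,\qquad S(t)=\sum_{j=0}^{m-1}K(t)^jS_j\in\cA^+.
\]
These elements commute. On the span of $K,Q,F$, the operator $\ad K(t)$ has the eigenvalues $0,\pm2\sqrt t$. By Step 1, $(S(t),K(t))$ is good, and it tends to $(S,K)$ as $t\to0$.
\end{proof}

\section{Density of semisimple matrices}

If $C$ is semisimple, then $\cZ(B)$ is a semisimple real algebra with involution, and Theorem \ref{thm:pairs} applies to it. We now go through the four classes.

\subsection{The Lie and Jordan algebras}\label{ss:lie}

Every $G\in\GG(B)$ has a unique factorization $G=G_s\exp R$ with $G_s$ semisimple, $R$ nilpotent and $G_sR=RG_s$. Both $G_s$ and $R$ are real polynomials in $G$. By uniqueness, $G_s\in\GG(B)$ and $R\in\LL(B)$. In view of \eqref{eq:cosq} this applies to the cosquare, and we write $C=C_s\exp R_C$. The matrix $R_C$ commutes with all of $\cZ(B)$.

The semisimple matrices form a constructible subset of $\MM_n(\CC)$, so they are a finite union of locally closed sets. Therefore, in any set with (D), they contain a relatively open dense subset.

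\begin{theorem}\label{thm:L}
For each of the three kinds of forms, $\LL(B)$ has \textup{(D)} if and only if $C$ is semisimple. For sesquilinear forms the same holds for $\JJ(B)$.
\end{theorem}

\begin{proof}
If $C$ is semisimple, apply Theorem \ref{thm:pairs} to the pairs $(0,L)$ in $\cZ(B)$. Conversely, assume (D). An open dense subset of $\LL(B)$ meets its translate by $R_C$. So there is $L\in\LL(B)$ such that $L$ and $L+R_C$ are both semisimple. They commute, hence their difference $R_C$ is semisimple. Being nilpotent, it is zero. Finally, $\JJ(B)=i\LL(B)$ for sesquilinear forms.
\end{proof}

\begin{theorem}\label{thm:J}
For a real or complex bilinear form, $\JJ(B)$ has \textup{(D)} if and only if every block in the complex Jordan form of $C$ has size one or equals $J_2(-1)$.
\end{theorem}

\begin{proof}
First let $\FF=\CC$. Then all spectral projections of an element of $\JJ(B)$ lie in $\JJ(B)$.

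Assume the condition on $C$. It is inherited by direct summands of $B$, and we prove (D) by induction on $n$. The case $n=1$ is trivial. Let $A\in\JJ(B)$. If $A$ has two different eigenvalues, a spectral projection splits both $B$ and $A$, and the induction hypothesis applies. If $\JJ(B)$ contains an idempotent $E\ne0,I$, then $n\tr((A+tE)^2)-(\tr(A+tE))^2$ is a nonzero polynomial in $t$. So $A+tE$ has two different eigenvalues for small $t\ne0$, and the previous case applies to it. Otherwise $B$ is indecomposable, and Theorem \ref{thm:HS} gives $n=2$ and $B\ne B^T$. The equation $A^TB=BA$ and its transpose yield $A^T(B-B^T)=(B-B^T)A$. Since $B-B^T$ is a nonzero multiple of $H_2(-1)$, this forces $A$ to be scalar.

Now assume that the condition fails. By Theorem \ref{thm:HS} and Lemma \ref{lem:summand}, it suffices to disprove (D) for $B=\Gamma_k$ with $k\ge3$, and for $B=H_{2k}(\mu)$ with $k\ge2$ and $\mu\ne(-1)^{k+1}$. These blocks are indecomposable, so every semisimple element of $\JJ(B)$ is scalar. We only need a nonscalar element. The matrix $C+C^{-1}\in\JJ(B)$ is one, unless $C$ is annihilated by a polynomial $x^2-ax+1$. Among our blocks this happens only for $H_4(1)$. There we choose $u\ne0$ with $Cu=u$, that is, $Bu=B^Tu$. Then the rank one matrix $uu^TB$ lies in $\JJ(B)$.

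For real $B$, the complex space $\JJ(B)$ is the complexification of the real one. By constructibility, either its semisimple elements or its nonsemisimple elements lie in a proper algebraic subset. Such a subset is nowhere dense in the complex space and meets the real space in a nowhere dense set. So (D) holds for both spaces or for neither.
\end{proof}

\subsection{The group $\GG(B)$ of $B$-unitary matrices}\label{ss:group}

\begin{theorem}\label{thm:G}
For each of the three kinds of forms, $\GG(B)$ has \textup{(D)} if and only if $C$ is semisimple.
\end{theorem}

\begin{proof}
Let $C$ be semisimple and $G=G_s\exp R\in\GG(B)$. The centralizer of $G_s$ in $\cZ(B)$ is semisimple and $\star$-stable. By Theorem \ref{thm:pairs} it contains semisimple skewadjoint elements $R_k\to R$. The matrices $G_s\exp R_k\in\GG(B)$ are semisimple and tend to $G$.

Conversely, assume (D). Multiplication by $\exp R_C$ is a homeomorphism of $\GG(B)$. As in Theorem \ref{thm:L}, there is $G\in\GG(B)$ such that the commuting matrices $G$ and $G\exp R_C$ are both semisimple. Hence $R_C=0$.
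\end{proof}

\subsection{The set $\NN(B)$ of $B$-normal matrices}\label{ss:normal}

We start with the normal matrices that commute with the cosquare. This already answers the first question of the introduction.

\begin{theorem}\label{thm:N}
Consider any of the three kinds of forms. If $C$ is semisimple, the matrices with $n$ distinct eigenvalues are dense in $\NN(B)\cap\cZ(B)$. In particular, they are dense in $\NN(B)$ if $B=\pm B^\sharp$.
\end{theorem}

\begin{proof}
The elements of $\NN(B)\cap\cZ(B)$ are exactly the sums $S+K$ of commuting $S\in\JJ(B)$ and $K\in\LL(B)$. By Theorem \ref{thm:pairs} it suffices to approximate those with $S$ and $K$ semisimple. Then $\FF[S,K,C]$ is a commutative $\star$-stable $\FF$-algebra of semisimple matrices. Let $\cT\subseteq\MM_n(\FF)$ be a maximal algebra with these properties containing it.

The centralizer $\cT'$ of $\cT$ in $\MM_n(\FF)$ is a semisimple $\star$-stable subalgebra of $\cZ(B)$. By maximality, every semisimple $X\in\cT'$ with $X^\star=\pm X$ lies in $\cT$. Theorem \ref{thm:pairs}, applied to $\cT'$, now gives $\cT'=\cT$. Hence the joint eigenspaces of $\cT$ in $\CC^n$ are one-dimensional, and the elements with $n$ distinct eigenvalues are dense in $\cT$. Since $S+K\in\cT\subseteq\NN(B)\cap\cZ(B)$, the proof is complete.
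\end{proof}

When $\nu(B)=0$, a positivity argument shows that no other normal matrices exist.

\begin{theorem}\label{thm:half}
Let the form be sesquilinear or real bilinear. If $C$ is semisimple and $\nu(B)=0$, then $\NN(B)\subseteq\cZ(B)$. Consequently, the matrices with $n$ distinct eigenvalues are dense in $\NN(B)$.
\end{theorem}

\begin{proof}
A real $B$-normal matrix is also normal for the sesquilinear form with the same matrix $B$. So it suffices to prove the inclusion for sesquilinear forms. As $C$ is semisimple, the canonical blocks of $B$ are of the types $[\alpha]$ and $H_2(\mu)$ with $|\mu|<1$. For $|z|=1$ the Hermitian matrix $zH_2(\mu)+\bar zH_2(\mu)^H$ is nonzero with zero diagonal, hence indefinite. Thus $\nu(B)=0$ excludes the second type. After a congruence and a scalar multiplication,
\[
B=\diag(e^{i\theta_1},\dots,e^{i\theta_n}),\qquad 0\le\theta_j\le\pi,\qquad C=B^2.
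\]
Let $A=[a_{jk}]\in\NN(B)$. The $j$th diagonal entry of $AA^\star=A^\star A$ reads
\[
\sum_k|a_{jk}|^2e^{i(\theta_j-\theta_k)}=\sum_k|a_{kj}|^2e^{i(\theta_k-\theta_j)}.
\]
Take imaginary parts, multiply by $\theta_j$ and sum over $j$. This gives
\[
\sum_{j<k}\big(|a_{jk}|^2+|a_{kj}|^2\big)(\theta_j-\theta_k)\sin(\theta_j-\theta_k)=0.
\]
All terms are nonnegative. So $a_{jk}=0$ unless $\theta_j-\theta_k\in\{0,\pm\pi\}$, which means that $A$ commutes with $C$. The density follows from Theorem \ref{thm:N}.
\end{proof}

\subsection{Complex bilinear forms}\label{ss:bil}

We turn to necessary conditions. The first step is common to both kinds of complex forms.

\begin{proposition}\label{prop:nec}
Let $\FF=\CC$ and suppose that $\NN(B)$ has \textup{(D)}. If $\sharp=T$, then $B$ is congruent to a direct sum of blocks $[1]$ and $H_2(-1)$. If $\sharp=H$, then $B$ is congruent to a diagonal unitary matrix.
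\end{proposition}

\begin{proof}
By Lemma \ref{lem:summand} we may assume that $B$ is one of the blocks in Theorem \ref{thm:HS}. Then $\NN(B)$ contains a nonderogatory matrix. For $\Gamma_k$ and $\alpha\Delta_k$, take $C$. For $H_{2k}(\mu)$, the idempotent $E=I_k\oplus0$ commutes with $C$ and satisfies $E^\star=I-E$, so we can take $C+tE$ with $t$ real and large.

By (D), some $A\in\NN(B)$ has $n$ distinct eigenvalues. Since $A^\star\in\CC[A]$, the algebra $\CC[A]$ is $\star$-stable. By \eqref{eq:cosq} it is normalized by $C$, so $C$ permutes the eigenlines of $A$. A positive power of the invertible matrix $C$ is therefore semisimple, and so is $C$. Hence $k=1$.

For $B=H_2(\mu)$, the matrix $Z=J_2(0)^T$ satisfies $Z^\star=\mu Z$. Apply Lemma \ref{lem:block} to semisimple normal matrices tending to $I+Z$ and to their adjoints. For $\sharp=H$ we get $|\mu|=1$, which is excluded. For $\sharp=T$ we get $\mu^2=1$, and so $\mu=-1$.
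\end{proof}

\begin{theorem}\label{thm:bil}
For a complex bilinear form, $\NN(B)$ has \textup{(D)} if and only if $B=\pm B^T$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem \ref{thm:N}. Suppose that (D) holds and $B\ne\pm B^T$. Then both types of blocks in Proposition \ref{prop:nec} occur. By Lemma \ref{lem:summand}, $\NN(B_0)$ has (D) for
\[
B_0=\begin{bmatrix}0&0&1\\0&i&0\\-1&0&0\end{bmatrix},
\]
which is congruent to $[1]\oplus H_2(-1)$. For $Z=J_3(0)$ we have $Z^TB_0=-iB_0Z$, that is, $Z^\star=-iZ$. So $I+Z\in\NN(B_0)$, and Lemma \ref{lem:block} gives $(-i)^6=1$, a contradiction.
\end{proof}

\subsection{Sesquilinear forms}\label{ss:sesq}

In this subsection $\sharp=H$. By Proposition \ref{prop:nec}, only unitary $B$ remain to be considered. Call $P\in\Gl_2(\CC)$ \emph{unbalanced} if its cosquare has an eigenvalue off the unit circle. A unitary $B$ has no unbalanced direct summand, but the restriction of its form to a plane can be unbalanced. We shall make such a plane a spectral subspace of $AA^\star$ for a normal matrix $A$. The obstruction of Lemma \ref{lem:block} then persists when $A$ is perturbed.

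\begin{lemma}\label{lem:dilation}
Let $B$ be unitary, $V,W\in\MM_{n\times2}(\CC)$ and $s\in\RR\setminus\{1\}$. Suppose that $P=V^HBV$ is unbalanced and that, with $M=sP^{-1}$,
\begin{equation}\label{eq:VW}
V^HW=I,\quad W^HB^{-1}W=M,\quad V^HB^2W=PM^H,\quad V^HB^{-2}W=P^HM.
\end{equation}
Then $\NN(B)$ does not have \textup{(D)}.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:HS}, $P$ is congruent to some $H_2(\mu)$ with $|\mu|<1$. So there is a nilpotent $Z\ne0$ with $P^{-1}Z^HP=\mu Z$. Put $X=I+Z$ and $Y=I+\mu Z$. Then
\begin{equation}\label{eq:XY}
XY=YX,\qquad X^HP=PY,\qquad MX^H=YM.
\end{equation}
Define
\begin{align*}
V_+&=BW-VM^H, & W_+&=BV-WP,\\
V_-&=B^{-1}W-VM, & W_-&=B^{-1}V-WP^H.
\end{align*}
From \eqref{eq:VW} and $B^H=B^{-1}$ we obtain
\begin{equation}\label{eq:orth}
W^HV_\pm=0,\qquad W_\pm^HV=0,\qquad W_+^HV_-=0,\qquad W_-^HV_+=0.
\end{equation}
Let
\[
A=VXW^H+(1-s)^{-1}V_+Y^HW_+^H.
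\]
To compute $A^\star=B^{-1}A^HB$, substitute
\begin{align*}
B^{-1}W&=V_-+VM, & V^HB&=W_-^H+PW^H,\\
B^{-1}W_+&=(1-s)V-V_-P, & V_+^HB&=(1-s)W^H-MW_-^H.
\end{align*}
The mixed terms are $V(MX^H-YM)W_-^H$ and $V_-(X^HP-PY)W^H$, and they vanish by \eqref{eq:XY}. Since $MX^HP=sY$ and $PYM=sX^H$, the remaining terms give
\[
A^\star=VYW^H+(1-s)^{-1}V_-X^HW_-^H.
\]
Now \eqref{eq:orth} yields $AV=VX$, $A^\star V=VY$ and
\[
AA^\star=VXYW^H=A^\star A.
\]
So $A\in\NN(B)$. As $XY$ is unipotent, the range of $V$ is the generalized eigenspace of $AA^\star$ for the eigenvalue $1$.

Suppose that semisimple matrices $A_k\in\NN(B)$ tend to $A$. Let $\Pi_k$ be the spectral projection of $A_kA_k^\star$ for its two eigenvalues near $1$. It commutes with $A_k$ and $A_k^\star$. The matrices $V_k=\Pi_kV$ tend to $V$, so for large $k$ their columns form a basis of the range of $\Pi_k$. Hence
\[
A_kV_k=V_kX_k,\qquad A_k^\star V_k=V_kY_k
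\]
with commuting $X_k\to X$ and $Y_k\to Y$, where $X_k$ is semisimple. The matrix $P_k=V_k^HBV_k$ tends to $P$ and satisfies $X_k^HP_k=P_kY_k$. So $Y_k$ is similar to $X_k^H$ for large $k$. Lemma \ref{lem:block} gives $|\mu|=1$, a contradiction.
\end{proof}

To solve \eqref{eq:VW} we use the position of the eigenvalues of $B$. For unitary $B$, the number $\nu(B)$ is the least number of eigenvalues in an open half of the unit circle. Call a finite family of points on the circle \emph{spanning} if it meets every open half circle. Equivalently, $0$ is interior to its convex hull, and then $0$ is a linear combination of the points with strictly positive coefficients.

In a minimal spanning family, any two adjacent angular gaps add up to at least $\pi$, while all gaps add up to $2\pi$. So such a family is either a \emph{triangle} of three points or a \emph{cross} $\{\pm a,\pm b\}$ with $a^2\ne b^2$. The three points of a triangle have distinct squares.

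\begin{proposition}\label{prop:three}
Let $B$ be unitary. If its eigenvalues, listed with multiplicity, contain three disjoint spanning subfamilies, then $\NN(B)$ does not have \textup{(D)}.
\end{proposition}

\begin{proof}
We may take $B$ diagonal and the three families minimal. Two of them are triangles, or two are crosses. Two different crosses contain three different antipodal pairs, and taking alternate points among these six gives two triangles. By Lemma \ref{lem:summand}, the following two cases therefore suffice.

\emph{Case 1: $B=B_1\oplus B_2\oplus B_3$, where the diagonals of $B_1$ and $B_2$ are triangles and that of $B_3$ is spanning.} For $j=1,2,3$ choose $x_j\in\CC^n$ with positive entries in block $j$, zeros elsewhere, and $x_j^HBx_j=0$. For $W=[x_1\ x_2]$ we have $W^HB^{-1}W=0$. Each of $B_1^2$ and $B_2^2$ has three distinct eigenvalues, so $[W\ \ B^2W\ \ B^{-2}W]$ has rank six by Vandermonde's determinant. Hence there is $V_0$, supported in the first two blocks, with
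\[
V_0^HW=I,\qquad V_0^HB^{\pm2}W=0.
\]
Since $B_3^2$ is not scalar, $Bx_3$ and $B^Hx_3$ are independent. Choose $y$, supported in the third block, with $x_3^HBy=1$ and $y^HBx_3=2$. For $V_1=[x_3\ y]$, the matrix
\[
P_1=V_1^HBV_1=\begin{bmatrix}0&1\\2&y^HBy\end{bmatrix}
\]
has a cosquare with eigenvalues $2$ and $1/2$. Put $V=V_0+tV_1$. Then $V^HBV=V_0^HBV_0+t^2P_1$ is unbalanced for large real $t$, and \eqref{eq:VW} holds with $s=0$.

\emph{Case 2: the diagonal of $B$ consists of two equal crosses.} After a permutation and a scalar multiplication, $B=\omega\Sigma\oplus\bar\omega\Sigma$ with $\Sigma=I_2\oplus(-I_2)$, $|\omega|=1$ and $\omega^4\ne1$. Put
\[
\beta=\omega^2+\bar\omega^2,\qquad s=\tfrac25\beta,\qquad P=H_2(2),\qquad M=sP^{-1}.
\]
Then $P$ is unbalanced and $|s|<1$. Moreover $PM^H=s\diag(\frac12,2)$ and $PM^H+P^HM=\beta I$. Choose diagonal matrices $G_1,G_2$ with
\[
G_1+G_2=I,\qquad\omega^2G_1+\bar\omega^2G_2=PM^H.
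\]
It follows that $\bar\omega^2G_1+\omega^2G_2=P^HM$. As $\omega,\bar\omega$ is a real basis of $\CC$, there are Hermitian matrices $L_j,K_j$ with zero diagonals such that
\[
\omega L_1+\bar\omega L_2=P,\qquad\bar\omega K_1+\omega K_2=M.
\]
For $j=1,2$, the Hermitian form with the $4\times4$ matrix
\[
\Phi_j=\begin{bmatrix}L_j&G_j\\G_j^H&K_j\end{bmatrix}
\]
vanishes on the span of the first and fourth coordinate vectors. So $\Phi_j$ has at most two positive and at most two negative eigenvalues, and $\Phi_j=T_j^H\Sigma T_j$ for some $T_j\in\MM_4(\CC)$. Write $T_j=[V_j\ \ \Sigma W_j]$ with $4\times2$ blocks. Then
\[
V_j^H\Sigma V_j=L_j,\qquad V_j^HW_j=G_j,\qquad W_j^H\Sigma W_j=K_j.
\]
Hence $V=\left[\begin{smallmatrix}V_1\\V_2\end{smallmatrix}\right]$ and $W=\left[\begin{smallmatrix}W_1\\W_2\end{smallmatrix}\right]$ satisfy $V^HBV=P$ and \eqref{eq:VW}.

In both cases Lemma \ref{lem:dilation} completes the proof.
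\end{proof}

\begin{theorem}\label{thm:sesq}
For a sesquilinear form the following are equivalent.
\begin{compactenum}[(a)]
\item $C$ is semisimple and $\nu(B)=0$.
\item $\NN(I_k\otimes B)$ has \textup{(D)} for every $k\ge1$.
\item $\NN(I_3\otimes B)$ has \textup{(D)}.
\end{compactenum}
Moreover, if $\NN(B)$ has \textup{(D)}, then $B$ is congruent to a unitary matrix and $\nu(B)\le3$.
\end{theorem}

\begin{proof}
Condition (a) passes to $I_k\otimes B$, so it implies (b) by Theorem \ref{thm:half}. Clearly (b) implies (c). Assume (c). By Lemma \ref{lem:summand} and Proposition \ref{prop:nec} we may take $B$ unitary, so $C=B^2$ is semisimple. If $\nu(B)\ge1$, the eigenvalues of each of the three copies of $B$ form a spanning family. This contradicts Proposition \ref{prop:three}, and (a) follows.

For the last assertion we may again take $B$ unitary. Suppose that $\nu(B)\ge4$, and list the eigenvalues in cyclic order. Every open half circle contains four cyclically consecutive terms of the list, and $n\ge8$. Cut the list into consecutive groups of three or four terms. For each $j=1,2,3$, the $j$th terms of the groups meet every run of four cyclically consecutive terms. They therefore form three disjoint spanning families, and $\NN(B)$ does not have (D) by Proposition \ref{prop:three}.
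\end{proof}

For instance, $\NN(B)$ does not have (D) when $B$ is the permutation matrix of an $n$-cycle with $n\ge9$, although $\JJ(B)$, $\LL(B)$ and $\GG(B)$ do. The next example shows that $I_3\otimes B$ cannot be replaced by $B$ in (c).

\begin{example}
Let $B\in\Gl_3(\CC)$ be diagonal and unitary, with diagonal a triangle. Then $\nu(B)=1$, and we claim that $\NN(B)$ has (D). Note that every $x\ne0$ with $x^HBx=0$ has three nonzero entries. Let $A\in\NN(B)$ be nonsemisimple.

Suppose that $A$ is nonderogatory. Then $\CC[A]$ is $\star$-stable, and so is the last nonzero power of its radical. This power is spanned by a nilpotent matrix $Z=xy^H$ of rank one. From $Z^\star\in\CC Z$ we get $Z^\star Z=0$, so $x^HBx=0$. From $Z^{\star\star}\in\CC Z$ we get that $x$ is an eigenvector of $C=B^2$, so it has only one nonzero entry. This is a contradiction.

Hence $A=\lambda I+Z$ with $Z=xy^H\ne0$ and $y^Hx=0$. Commuting nilpotent matrices of rank one have zero product, so $Z^\star Z=ZZ^\star=0$. These equations say that $x^HBx=0$ and $y^HB^{-1}y=0$. In particular, $x$ and $y$ have no zero entries. Multiplying one entry of $x$ by $e^{it}$ preserves both equations, and it makes $y^Hx\ne0$ for small real $t\ne0$. The resulting matrices are normal and semisimple, and they tend to $A$.
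\end{example}

\subsection{Real bilinear forms}\label{ss:real}

The necessary condition for real forms follows from the sesquilinear one by doubling the dimension.

\begin{theorem}\label{thm:real}
For a real bilinear form the following are equivalent.
\begin{compactenum}[(a)]
\item $C$ is semisimple and $\nu(B)=0$.
\item $\NN(I_k\otimes B)$ has \textup{(D)} for every $k\ge1$.
\item $\NN(I_6\otimes B)$ has \textup{(D)}.
\end{compactenum}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:half}, it remains to show that (c) implies (a). Let $B'=I_3\otimes B$, and let $A$ be normal for the sesquilinear form with matrix $B'$. By Theorem \ref{thm:sesq} it suffices to approximate $A$ by semisimple matrices that are normal for this form.

After adding a multiple of $iI$ to $A$, the spectra of $A$ and $\bar A$ are disjoint. Since $B'$ is real, $\bar A$ is normal as well. The matrix
\[
T=\frac1{\sqrt2}\begin{bmatrix}I&I\\-iI&iI\end{bmatrix}
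\]
satisfies $T^H(B'\oplus B')T=B'\oplus B'$. Hence
\[
T(A\oplus\bar A)T^{-1}=\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{bmatrix}
\]
is a real $(I_6\otimes B)$-normal matrix, where real and imaginary parts are taken entrywise. By (c) it is a limit of semisimple ones. Conjugating back, $A\oplus\bar A$ is a limit of semisimple matrices that are normal for the sesquilinear form $B'\oplus B'$. Lemma \ref{lem:summand} gives the required approximation of $A$.
\end{proof}

\section{Conclusions}\label{s:concl}

The density theorem of \cite{CS} extends to real and complex bilinear forms with $B=\pm B^T$. For arbitrary nonsingular $B$, the Jordan form of the cosquare decides whether $\JJ(B)$, $\LL(B)$ and $\GG(B)$ have (D). For the normal matrices of a complex bilinear form, the condition $B=\pm B^T$ is necessary and sufficient. For sesquilinear and real forms, the sets $\NN(I_k\otimes B)$ all have (D) precisely when the cosquare is semisimple and $\nu(B)=0$. We have not obtained an exact criterion for $\NN(B)$ for a single real form, nor for a single sesquilinear form with $B$ congruent to a unitary matrix and $1\le\nu(B)\le3$.

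\end{document}
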